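# On the Overshoot of the Barzilai-Borwein Method from Generic Initial Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Sun proved that the Barzilai-Borwein (BB) method converges $R$-linearly on strongly convex quadratics at rate $1-1/\kappa$, where $\kappa$ is the condition number. They asked what can be gained from generic initial points. We show that such points cannot improve the power of $\kappa$ in the constant of a linear convergence bound. For every $n\ge4$ and $\varepsilon>0$ we construct $n$-dimensional quadratics on which an initial gradient drawn from any fixed density grows by a factor of at least $\kappa^{3/2-\varepsilon}$, with probability tending to one as $\kappa\to\infty$. No initial gradient on any strongly convex quadratic grows by more than $\kappa^{3/2}$. For Hessians with two distinct eigenvalues, we determine the growth up to a constant factor for each fixed initial gradient whose two spectral components have nonzero, unequal norms. Its exponent oscillates as $\kappa\to\infty$, and its limit points fill exactly $[6/11,3/2]$. All results concern the long BB stepsize in exact arithmetic, started with an exact line search.

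## 1 Introduction

The Barzilai-Borwein (BB) method [1] is a gradient method whose stepsize comes from a secant condition on the last two iterates. An iteration costs no more than one of steepest descent (SD), and convergence is usually much faster. The price is a loss of monotonicity: the gradient norm can rise by orders of magnitude before it falls (see, e.g., [5]).

For strongly convex quadratics, convergence is due to Raydan [10] and $R$-linear convergence to Dai and Liao [4]. Li and Sun [8] bounded the $i$-th spectral coefficient of the $k$-th gradient by $F_i(1-1/\kappa)^k$, with the estimate $F_i=O((1+\kappa^2)^{i-1})$. They also gave a special initial point with rate $(\kappa-1)/(\kappa+1)$. Yang and Yuan [12] proved that this is the sharp asymptotic rate, and in [13] they constructed a Lyapunov function from the two extreme coefficients. Their constants come from compactness and are not explicit.

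Li and Sun expected their example to be exceptional and left generic initialization open. Work on this question has concerned the asymptotic rate. In dimension two, almost every initial point gives superlinear convergence [1, 2]. In dimension three, Gu [6] proved superlinear convergence from a random point with probability tending to one as $\kappa\to\infty$, when the middle eigenvalue has a fixed relative position other than the midpoint. In every dimension $n\ge4$, Li, Jiang and Hong [7] found open sets of problems and initial points with only linear convergence.

A linear bound also has a constant, and that constant is at least the *overshoot*
$$M(A,g_0)=\sup_{k\ge0}\frac{\|g_k\|}{\|g_0\|},$$
where $A$ is the Hessian and $g_k$ is the $k$-th gradient. For SD the overshoot is at most $\sqrt\kappa$, because the objective decreases. One might hope that a large overshoot of the BB method, like the slow example of [8], requires a carefully chosen initial point.

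In this paper we show that it does not. We first check that $M\le\kappa^{3/2}$ always holds, which serves as our benchmark. We then prove three lower bounds, in fixed dimension as $\kappa\to\infty$.

- **The worst exponent can be typical** (Theorem 1). Take an irrational $\varepsilon\in(0,1/3)$ and
$$A=\operatorname{diag}(1,\ 2,\ \kappa-\kappa^{\varepsilon-1},\ \kappa).$$
An initial gradient drawn from any fixed density has $M\ge\kappa^{3/2-\varepsilon-o(1)}$ with probability tending to one. Similar examples exist in every dimension $n\ge4$. When both eigenvalue clusters have more than $5/\varepsilon$ distinct members, the bound holds for every fixed initial gradient outside the coordinate hyperplanes and one cone.
- **One large eigenvalue already forces a large overshoot** (Theorem 2). Append the eigenvalue $\kappa$ to a fixed matrix with at least two distinct eigenvalues. Then such a random initial gradient has $M\ge\kappa^{1-o(1)}$ with probability tending to one.
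- **Two eigenvalues obey an exact law** (Theorem 3). Every fixed initial gradient whose two spectral components have nonzero, unequal norms has $M$ at least of order $\kappa^{6/11}$. The exponent $6/11$ is sharp.

To our knowledge, these are the first lower bounds on the overshoot that hold for generic initial points.

We study the logarithm of a ratio of gradient components. The linear recurrence that it satisfies in dimension two is classical [1, 2], and piecewise linear models for such logarithms were introduced by Dai and Fletcher [3]. We derive a truncated recurrence as a rigorous limit and tune it so that all its nonzero orbits drift toward the worst case.

Section 2 fixes the setting and proves the benchmark. Section 3 explains the drift informally, and Section 4 proves Theorems 1 and 2. Section 5 treats two eigenvalues, and Section 6 concludes.

## 2 The BB Method for Two-Cluster Quadratics

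We minimize $f(x)=\frac12x^\top Ax-c^\top x$, with minimizer $x^*$. After scaling and rotation, $A$ is diagonal with entries $1=\lambda_1\le\dots\le\lambda_n=\kappa$. Let $d_k^i$ be the $i$-th coefficient of $g_k=\nabla f(x_k)$.

As in [8], we use the long BB stepsize and begin with an exact line search. With the convention $g_{-1}=g_0$, the iteration is
$$\rho_k=\frac{g_k^\top Ag_k}{g_k^\top g_k},\qquad d_{k+2}^i=\Big(1-\frac{\lambda_i}{\rho_k}\Big)d_{k+1}^i\qquad(k\ge-1).\tag{1}$$
We call $1-\lambda_i/\rho_k$ the *multiplier* of index $i$. If the method terminates, all later gradients are zero. A random $g_0$ arises, for instance, from $x_0=0$ and a random vector $c$.

The proof of our benchmark uses an energy of the form "distance plus last step", as Malitsky and Mishchenko [9] do for a different method. The norm is the one used by Raydan and Svaiter [11] for the Cauchy-Barzilai-Borwein method.

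**Proposition 1.** *For every $A$, $x_0$ and $k$, we have $\|A^{-3/2}g_k\|\le\|A^{-3/2}g_0\|$. Hence $\|g_k\|$, $f(x_k)-f(x^*)$ and $\|x_k-x^*\|$ are at most $\kappa^{3/2}$, $\kappa^2$ and $\kappa^{1/2}$ times their respective initial values. Moreover, for $0\le s<1$,*
$$\|g_k\|\le\Big(\frac{\kappa-s}{1-s}\Big)^{3/2}\Big(1-\frac s\kappa\Big)^k\|g_0\|.\tag{2}$$

**Proof:** Put $\alpha_{-1}=0$ and $\alpha_{k+1}=1/\rho_k$, so that $g_{k+1}=(I-\alpha_kA)g_k$ for $k\ge-1$. Fix $k$ and write
$$w_i=\lambda_i^{-3}(d_k^i)^2,\qquad \xi_i=\alpha_k\lambda_i,\qquad \eta_i=\alpha_{k+1}\lambda_i.$$
Define $V_k=\sum_iw_i[(1-\xi_i)^2+\xi_i^2]$. Then $V_k\ge\|A^{-3/2}g_{k+1}\|^2$, with equality for $k=-1$. Also
$$V_k-V_{k+1}=\sum_iw_i\big[\xi_i^2+2\eta_i(1-\eta_i)(1-\xi_i)^2\big].$$
The definition of $\rho_k$ says that $\sum_iw_i\eta_i^3(1-\eta_i)=0$. The ratio $\xi_i/\eta_i$ does not depend on $i$. We may therefore replace the bracket by
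$$D=\xi^2+2\eta(1-\eta)\big[(1-\xi)^2-\max\{\xi,\eta-\xi\}^2\big].$$
We check that $D\ge0$ in three cases.

- If $2\xi<\eta$, then $D=\xi^2+2\eta(1-\eta)^2(1+\eta-2\xi)\ge0$.
- If $2\xi\ge\eta>1$, then $D=\xi^2+2\eta(\eta-1)(2\xi-1)\ge0$.
- If $2\xi\ge\eta$ and $\eta\le1$, then $D$ is a convex combination of $\xi^2$ and $(1-\xi)^2$.

Thus $V_k$ is nonincreasing. This proves the first claim, and the three bounds follow by comparing norms.

For (2), let $\tilde g_k$ be the BB gradients for $A-sI$ with $\tilde g_0=g_0$. We have
$$I-\frac A\rho=\Big(1-\frac s\rho\Big)\Big(I-\frac{A-sI}{\rho-s}\Big).$$
By induction, $g_k=\tilde g_k\prod_{j=-1}^{k-2}(1-s/\rho_j)$. Each factor lies in $(0,1-s/\kappa]$, and $A-sI$ has condition number $(\kappa-s)/(1-s)$. ∎

Our lower bounds use the matrices
$$A_\kappa=\begin{pmatrix}B&0\\0&\kappa I-\kappa^{1-\sigma}C\end{pmatrix}.\tag{3}$$
Here $B$ and $C$ are fixed diagonal matrices. The entries of $B$ are nondecreasing and start at $1$. The entries of $C$ are nonincreasing and end at $0$. If $C\ne0$, we take a fixed $\sigma\in[1,\infty)$. If $C=0$, we put $\sigma=\infty$ and $\kappa^{1-\sigma}=0$. For large $\kappa$, the condition number of $A_\kappa$ is $\kappa$.

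Split $g_k=(g_k^L,g_k^H)$ into its low and high blocks, and set
$$u_k=\frac{\|g_k^H\|^2}{\|g_k^L\|^2},\qquad e_k=\frac{\log u_k}{\log\kappa}.$$
Let $\bar\beta_k$ be the Rayleigh quotient of $g_k^L$ for $B$, and $\bar\gamma_k$ that of $g_k^H$ for $C$. With $r_k=\kappa-\kappa^{1-\sigma}\bar\gamma_k$, we have
$$\rho_k=\frac{\bar\beta_k+u_kr_k}{1+u_k}.\tag{4}$$
The multiplier of a high eigenvalue $\lambda=\kappa-\kappa^{1-\sigma}\gamma$ is therefore
$$1-\frac{\lambda}{\rho_k}=\frac{\bar\beta_k-\lambda+u_k\kappa^{1-\sigma}(\gamma-\bar\gamma_k)}{\bar\beta_k+u_kr_k}.\tag{5}$$

## 3 Dynamics of the Cluster Ratio

This section is motivation only. Suppose that $B$ has at least two distinct eigenvalues. Formulas (4) and (5) suggest three regimes.

1. If $-1<e_k<\sigma$, then $\rho_k$ lies between the clusters. The low block hardly changes, and the high block is divided by about $u_k$.
2. If $e_k<-1$, then $\rho_k$ lies inside the low cluster. The high block grows by about $\kappa$. The low block keeps its order of magnitude, because one stepsize cannot remove two eigenvalues.
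3. If $e_k>\sigma$, then $\rho_k$ lies inside the high cluster. For the same reason, the high block is multiplied by about $\kappa^{-\sigma}$, and no less.

So $\|g_k^H\|$ should be about $\kappa^{e_k/2}$, and $e_k$ should follow the recurrence
$$E_{j+2}=E_{j+1}-2\chi(E_j),\qquad \chi(E)=\min\{\sigma,\max\{-1,E\}\}.\tag{6}$$

When an orbit of (6) climbs out of $(-\infty,-1]$, it lands at some $t\in(-1,1]$. The next two terms are $2+t$ and $2-t$. The overshoot is then about $\kappa^{1+|t|/2}$, so the worst case is $|t|=1$.

For $\sigma=\infty$ and $|t|\le1/3$, the next landing value is $-t$, and the orbit is trapped far from the worst case. Now take $\sigma=2-\varepsilon$ and $\varepsilon\le t\le1-2\varepsilon$. The orbit becomes
$$t,\quad 2+t,\quad 2-t,\quad -2-t+2\varepsilon,\quad -6+t+2\varepsilon,\quad -4+t+2\varepsilon,\quad -2+t+2\varepsilon,\quad t+2\varepsilon.$$
Every seven steps, the landing value moves up by $2\varepsilon$. A tiny splitting of the largest eigenvalue thus carries the orbit toward $t=1$.

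## 4 Main Results

In this section $A=A_\kappa$ is given by (3), and $B\ne I$. We work along a sequence $\kappa\to\infty$, and the iteration index $k$ may depend on $\kappa$. We write $X\asymp Y$ if $X/Y$ stays between two positive constants along the sequence. Put
$$m_k=\frac{\kappa+\kappa^{1-\sigma}u_k}{1+\kappa u_k}.$$

**Definition 1.** A coefficient $d_k^i$ is *alive* if $|d_k^i|\asymp$ the norm of its block. A low multiplier is *full* if its modulus is $\asymp1$. A high multiplier at index $k$ is *full* if its modulus is $\asymp m_k$. The first and last indices of each block are called *outer*.

Our first proposition justifies one step of (6).

**Proposition 2.** *Suppose that $e_k\to E$ and $e_{k+1}\to E'$, both finite, and that $\|g_{k+1}^L\|\asymp1$. Consider the multipliers $1-\lambda_i/\rho_k$.*

1. *If $E>-1$, all low multipliers are full. If $E<\sigma$, all high multipliers are full.*
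2. *Along a subsequence, in each block the multipliers of all but at most one distinct eigenvalue are full.*
3. *If $E\notin\{-1,\sigma\}$ and the outer coefficients of $g_k$ are alive, then the outer multipliers are full.*
4. *Suppose that each block of $g_{k+1}$ has an alive coefficient with a full multiplier. Then all such coefficients remain alive in $g_{k+2}$, we have $\|g_{k+2}^L\|\asymp1$, and $e_{k+2}\to E'-2\chi(E)$.*

**Proof:** Consider first the low block. Its multipliers are bounded, since $\rho_k\ge1$. If $E>-1$, then $\rho_k\to\infty$ by (4), and they all tend to one.

In general, $1/\rho_k$ converges along a subsequence to some $\alpha$. The limit $1-\alpha\lambda$ vanishes for at most one $\lambda$.

If $E<-1$, then $\rho_k=\bar\beta_k+o(1)$. When the outer coefficients of $g_k$ are alive, $\bar\beta_k$ stays away from both extreme eigenvalues of $B$. So the outer low multipliers are full.

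Next consider the high block. The denominator of (5) is $\asymp1+\kappa u_k$. Its numerator, divided by $\kappa+\kappa^{1-\sigma}u_k$, equals
$$-(1-\tau)+\tau(\gamma-\bar\gamma_k)+o(1),\qquad\text{where }\tau=\frac{\kappa^{1-\sigma}u_k}{\kappa+\kappa^{1-\sigma}u_k}\in[0,1].$$
Hence all high multipliers are $O(m_k)$. If $E<\sigma$, then $\tau\to0$, and they are all full.

In general, $\tau$ and $\bar\gamma_k$ converge along a subsequence. The limit of the display is then an affine function of $\gamma$ that is not identically zero, so it has at most one root.

If $E>\sigma$, then $\tau\to1$. When the outer coefficients of $g_k$ are alive, $\bar\gamma_k$ stays away from both extreme eigenvalues of $C$. So the outer high multipliers are full. This proves parts 1–3.

Under the hypothesis of part 4, the bounds above give $\|g_{k+2}^L\|\asymp\|g_{k+1}^L\|$ and $\|g_{k+2}^H\|\asymp m_k\|g_{k+1}^H\|$. Alive coefficients with full multipliers therefore stay alive. Finally,
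$$\frac{\log m_k}{\log\kappa}\to\max\{1,E+1-\sigma\}-\max\{0,E+1\}=-\chi(E).\qquad∎$$

A fixed initial gradient has $e_0\to0$, and zero is a fixed point of (6). We must follow the iteration until it leaves this point.

Let $\omega=(1+\mathrm i\sqrt7)/2$, so that $|\omega|=\sqrt2$. The real solutions of
$$E_{j+2}=E_{j+1}-2E_j\tag{7}$$
are the sequences $\operatorname{Re}(\zeta\omega^j)$ with $\zeta\in\mathbb C$. Define $\zeta_0$ by $\operatorname{Re}\zeta_0=\operatorname{Re}(\zeta_0/\omega)=1$, and put $J=\lfloor2\log_2\log\kappa\rfloor$. The modulus of $\zeta_0\omega^J/\log\kappa$ lies between $|\zeta_0|/\sqrt2$ and $|\zeta_0|$. So every sequence $\kappa\to\infty$ has a subsequence along which
$$\zeta_0\omega^J/\log\kappa\to\zeta\ne0.\tag{8}$$
This subsequence does not depend on $g_0$.

**Proposition 3.** *Fix $g_0$ with no zero coefficient, and put $\nu=\log u_0$. Choose an integer $j_0\ge0$ with $|\nu\zeta_0|2^{-j_0/2}\le1/4$. Assume (8), and fix $j\le-j_0$. Then all coefficients of $g_{J+j}$ are alive, $\|g_{J+j}^L\|\asymp1$, and $e_{J+j}\to\nu\operatorname{Re}(\zeta\omega^j)$.*

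**Proof:** Suppose that $|e_k|\le1/2$. By (4) and (5), each low multiplier is $1+O(\kappa^{-1/2})$, and each high multiplier is $-u_k^{-1}(1+O(\kappa^{-1/2}))$. The implied constants depend only on $B$ and $C$. Thus
$$\log u_{k+2}=\log u_{k+1}-2\log u_k+O(\kappa^{-1/2}).$$
Both characteristic roots of (7) have modulus $\sqrt2$. As long as this estimate applies, we get
$$\log u_k=\nu\operatorname{Re}(\zeta_0\omega^k)+O(2^{k/2}\kappa^{-1/2}).$$
For $k\le J-j_0$, the main term has modulus at most $\frac14\log\kappa$, and the error is $o(1)$. By induction, $|e_k|\le1/2$ throughout this range when $\kappa$ is large. The limit of $e_{J+j}$ now follows from (8).

Over these steps, each low coefficient changes by a factor $1+O(J\kappa^{-1/2})=1+o(1)$. So does each ratio of two high coefficients. This gives the other claims. ∎

We now show that no nonzero orbit of (6) escapes the drift.

**Proposition 4.** *Let $(E_j)_{j\ge0}$ solve (6), with $E_0,E_1>-1$ and $(E_0,E_1)\ne(0,0)$.*

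1. *For every $\sigma\in[1,\infty]$, some term is at least $2$.*
2. *If $\sigma=2-\varepsilon$ with $0<\varepsilon\le1/3$, some term is at least $3-2\varepsilon$. If also $E_0,E_1<\sigma$, then the first such term is preceded by at most $5/\varepsilon$ terms that are $\le-1$, and by at most $5/\varepsilon$ terms that are $\ge\sigma$.*

**Proof:** A *low run* is a maximal string of consecutive terms $\le-1$. A *high run* is a maximal string of consecutive terms $\ge\sigma$. Every run is finite, since from its second term on the sequence moves by $+2$ per step in a low run and by $-2\sigma$ in a high run.

If a high run ends at $j$, then $E_{j+2}=E_{j+1}-2\sigma<-1$. So every high run is followed by a low run before the next high run. If there were no runs at all, $(E_j)$ would be a bounded nonzero solution of (7), which is impossible. Hence a low run exists.

Call the first term after a low run a *landing value*. No step increases the sequence by more than $2$, so a landing value $t$ lies in $(-1,1]$. Renumber so that $E_0=t$. Then
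$$E_1=2+t,\qquad E_2=2-t.\tag{9}$$
This proves part 1.

Now let $\sigma=2-\varepsilon$. By (9), it suffices to find a landing value with $|t|\ge1-2\varepsilon$. For $|t|<1$, the recurrence gives the following table, whose last column defines $t^+$.

| Range of $t$ | $E_3$ | $E_4$ | $t^+$ |
|---|---|---|---|
| $\varepsilon\le t<1$ | $-2-t+2\varepsilon$ | $-6+t+2\varepsilon$ | $t+2\varepsilon$ |
| $-\varepsilon\le t<\varepsilon$ | $-2-t+2\varepsilon$ | $-6-t+4\varepsilon$ | $4\varepsilon-t$ |
| $-1/3\le t<-\varepsilon$ | $-2-3t$ | $-6-3t+2\varepsilon$ | $2\varepsilon-3t$ |
| $-1<t<-1/3$ | $-2-3t$ | $-6-3t+2\varepsilon$ | $3t+2+2\varepsilon$ |

Since $\varepsilon\le1/3$, every row satisfies
$$t+2\varepsilon\le t^+\le1+2\varepsilon.$$
In the first three rows, $E_3\le-1$ and $E_4=t^+-6\le-1$. In the last row, $E_3\in(-1,1)$, $E_4\le-1$, and $E_5=E_4-2E_3=t^+-4\le-1$.

After two consecutive terms $\le-1$, the sequence climbs in steps of $2$ until it lands. The next landing value $t'$ is therefore congruent to $t^+$ modulo $2$. Either $t'=t^+\ge t+2\varepsilon$, or $t'=t^+-2\le-1+2\varepsilon$.

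So the landing values increase by at least $2\varepsilon$ until one of them leaves the interval $(-1+2\varepsilon,1-2\varepsilon)$. This happens after fewer than $1/\varepsilon$ low runs in total, and it produces a term $\ge3-2\varepsilon$.

It remains to count the terms before the first such term. No step decreases the sequence by more than $2\sigma<4$. The second term of a low run thus exceeds $-9$, and the run has at most five terms. This gives the first count.

For the second, at most $1/\varepsilon+1$ high runs are involved. Each contributes at most two terms, because $E_j\ge\sigma$ and $E_{j+1}<3$ imply $E_{j+2}<3-2\sigma<\sigma$. Finally, $2/\varepsilon+2\le5/\varepsilon$. ∎

**Theorem 1.** *Let $A_\kappa$ be given by (3) with $B\ne I$, $C\ne0$ and $\sigma=2-\varepsilon$, where $0<\varepsilon\le1/3$.*

*(a) Let $\varepsilon$ be irrational, and draw $g_0$ from a fixed distribution with a density. Then for every $\delta>0$,*
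$$\lim_{\kappa\to\infty}\mathbb P\big(M(A_\kappa,g_0)\ge\kappa^{3/2-\varepsilon-\delta}\big)=1.$$

*(b) Let each of $B$ and $C$ have more than $5/\varepsilon$ distinct eigenvalues. Then every fixed $g_0$ with no zero coefficient and $\|g_0^L\|\ne\|g_0^H\|$ satisfies*
$$\liminf_{\kappa\to\infty}\frac{\log M(A_\kappa,g_0)}{\log\kappa}\ge\frac32-\varepsilon.$$

*(c) Let $\varepsilon$ be irrational, and let $x_0-x^*$ be a fixed vector with no zero coefficient. Then*
$$\sup_k\|x_k-x^*\|\ge\kappa^{1/2-\varepsilon-o(1)}\|x_0-x^*\|.$$

**Proof:** (a) Take any sequence $\kappa\to\infty$ and pass to a subsequence satisfying (8). For $\nu\in\mathbb R$, let $(E_j(\nu))_{j\in\mathbb Z}$ be the solution of (6) that equals $\nu\operatorname{Re}(\zeta\omega^j)$ for all sufficiently negative $j$. It is well defined because (6) and (7) agree near zero.

We claim that for all but countably many $\nu$, no term equals $-1$ or $\sigma$. Let $\Lambda=2\mathbb Z+2\sigma\mathbb Z$, and restrict $\nu$ to a bounded interval. For very negative $j$, the function $E_j(\nu)$ is linear. By induction from (6), every $E_j(\nu)$ is piecewise affine with finitely many pieces, and each piece has its intercept in $\Lambda$.

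Since $\sigma$ is irrational, neither $-1$ nor $\sigma$ belongs to $\Lambda$. So no piece is identically $-1$ or $\sigma$, and each piece takes these values at finitely many points. This proves the claim.

Each level set of $u_0$ has Lebesgue measure zero. Almost surely, then, $g_0$ has no zero coefficient, and $\nu=\log u_0$ is nonzero and outside the countable exceptional set. Fix such a $g_0$.

Proposition 3 applies at the two indices $j=-j_0-1$ and $j=-j_0$. Parts 3 and 4 of Proposition 2 then show inductively that, for every fixed later $j$,
$$\text{the outer coefficients of }g_{J+j}\text{ are alive},\qquad\|g_{J+j}^L\|\asymp1,\qquad e_{J+j}\to E_j(\nu).$$
By Proposition 4, $E_p(\nu)\ge3-2\varepsilon$ for some $p$. Hence
$$\|g_{J+p}\|\ge\|g_{J+p}^L\|\,\kappa^{e_{J+p}/2}\ge\kappa^{3/2-\varepsilon-o(1)}.\tag{10}$$
The probability in (a) therefore tends to one along the subsequence. Every sequence has such a subsequence, so (a) follows.

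(b) Take a sequence attaining the lower limit, and pass to a subsequence satisfying (8). Here $\nu\ne0$. Let $p$ be the first index with $E_p(\nu)\ge3-2\varepsilon$.

Start from Proposition 3, where all coefficients are alive. Apply parts 1, 2 and 4 of Proposition 2 finitely many times, passing to a further subsequence at each step. A step loses at most one distinct low eigenvalue, and only if $E_j\le-1$. It loses at most one distinct high eigenvalue, and only if $E_j\ge\sigma$.

By the counts in Proposition 4, each block loses at most $5/\varepsilon$ distinct eigenvalues before index $p$. So the hypothesis of part 4 holds at every step, and (10) follows.

(c) Now $g_0=A_\kappa(x_0-x^*)$. All its coefficients are alive, $\|g_0^L\|\asymp1$, and $e_{-1}=e_0\to2$. The orbit of (6) starting from $(2,2)$ lies in $\Lambda$, so it avoids $-1$ and $\sigma$. Parts 3 and 4 of Proposition 2, together with Proposition 4, give a fixed $p$ with $\|g_p\|\ge\kappa^{3/2-\varepsilon-o(1)}$. Finally, $\|x_p-x^*\|\ge\|g_p\|/\kappa$. ∎

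**Corollary 1.** *For every $n\ge4$ and every probability density on $\mathbb R^n$, there are $n\times n$ matrices $A_\kappa$ with condition number $\kappa$ such that, for $g_0$ drawn from that density,*
$$\frac{\log M(A_\kappa,g_0)}{\log\kappa}\to\frac32\quad\text{in probability.}$$

**Proof:** Choose irrational numbers $\varepsilon_m\downarrow0$ in $(0,1/3)$. By Theorem 1(a), there are $\kappa_m\uparrow\infty$ such that the example with parameter $\varepsilon_m$ satisfies $\mathbb P(M<\kappa^{3/2-2\varepsilon_m})\le1/m$ for all $\kappa\ge\kappa_m$. Use that example for $\kappa_m\le\kappa<\kappa_{m+1}$. The upper bound is Proposition 1. ∎

The same argument covers two families that need no tuning.

**Theorem 2.** *Let $B\ne I$, and let $A_\kappa=\operatorname{diag}(B,\kappa I)$ or $A_\kappa=\operatorname{diag}(B,\kappa I-C)$, with $B$ and $C$ as in (3). Draw $g_0$ from a fixed distribution with a density. Then $\mathbb P(M(A_\kappa,g_0)\ge\kappa^{1-\delta})\to1$ for every $\delta>0$.*

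**Proof:** These are the cases $\sigma=\infty$ and $\sigma=1$ of (3). Repeat the proof of Theorem 1(a) with $\Lambda=2\mathbb Z$, which contains neither $-1$ nor $1$. Use part 1 of Proposition 4 in place of part 2. ∎

**Remark 1.** Any bound $|d_k^i|\le F_i\theta^k$ with $\theta\le1$ forces $(\sum_iF_i^2)^{1/2}\ge M\|g_0\|$. So in the setting of Corollary 1, the constants in [8, Theorem 1] cannot be reduced below $\kappa^{3/2-o(1)}\|g_0\|$ on any set of initial gradients of fixed positive probability. This holds whatever rate is claimed. Inequality (2) attains the power $3/2$ with rate $1-s/\kappa$, for every fixed $s\in(0,1)$.

**Remark 2.** The objective gap and the distance to $x^*$ overshoot by at least $M^2/\kappa$ and $M/\kappa$, respectively. In Corollary 1, a typical run therefore attains all three exponents $3/2$, $2$ and $1/2$ of Proposition 1.

## 5 Example with an Exact Overshoot Law

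We now take $A_\kappa=\operatorname{diag}(I,\kappa I)$, with blocks of any fixed sizes. A long step can nearly remove the whole low block, so Section 4 does not apply. Instead, the ratio satisfies the classical identity $u_{k+2}=u_{k+1}/u_k^2$.

For $\zeta\ne0$, put
$$E_j=\operatorname{Re}(\zeta\omega^j)\quad(j\in\mathbb Z),\qquad h_k=\sum_{j\le k-2}\min\{1,-E_j\},\qquad G(\zeta)=\sup_kh_k.$$
The sums converge geometrically, and $G(\omega\zeta)=G(\zeta)$.

Call $m$ a *descent* if $E_m\ge0>E_{m+1}$. Its parameters are $a=-E_{m+1}$ and $b=-E_{m+2}$, and they satisfy $0<a\le b$. There are descents arbitrarily far in both directions, since $0<\arg\omega<\pi/2$.

**Proposition 5.** *There is a first descent $m$ with $b>1$. In terms of its parameters,*
$$G(\zeta)=\max\Big\{\frac{a+b}8,\ \ \frac{b-a}4,\ \ 1-\frac b2+\min\{1,a\}+\min\{1,(b-2a)_+\}\Big\}.\tag{11}$$
*The supremum defining $G$ is attained within five indices of $m$, and $|\zeta\omega^m|$ lies between two positive absolute constants. The function $G$ is continuous, is at least $6/11$, and takes every value in $[6/11,3/2]$.*

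**Proof:** At any descent $m$, the terms $E_{m-2},\dots,E_{m+7}$ are
$$\frac{3a-b}8,\ \ \frac{a+b}4,\ \ \frac{b-a}2,\ \ -a,\ \ -b,\ \ 2a-b,\ \ 2a+b,\ \ 3b-2a,\ \ b-6a,\ \ -5b-2a.$$
This list shows three things.

- The next descent is $m+5$ or $m+6$, and its parameter $b$ is at least five times as large.
- Before that descent, the only possible negative terms after $m$ are $E_{m+1},E_{m+2},E_{m+3}$. All three are at least $-b$.
- Every positive term is one of the three terms ending at a descent.

In particular, there is a first descent with $b>1$. Renumber so that it is $m=0$.

All $E_j$ with $j\le0$ are at least $-1$. Since $-E_j=(E_{j+2}-E_{j+1})/2$, the sum telescopes to $h_k=E_k/2$ for $k\le2$. Among these terms, the largest is $E_{-1}$ or $E_0$. Indeed, $E_{-2}\le E_{-1}$, and positive terms belonging to earlier descents are at most $b/10$. This gives the first two entries of (11).

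Next,
$$h_3\le h_4=-\frac b2+\min\{1,a\}+1,\qquad h_5=h_4+\min\{1,b-2a\},$$
which gives the third entry. After $h_5$, the sum falls by $E_4+E_5=4b>3$. The negative terms following the next descent restore at most $3$. The same comparison applies at every later descent, so no later $h_k$ exceeds $h_5$. This proves (11) and locates the maximum.

At every descent, $b$ is within absolute constant factors of $|\zeta\omega^m|$. Our descent has $b>1$, and the preceding one has $b\le1$. This bounds $|\zeta\omega^m|$ on both sides. Consequently $G$ is locally the maximum of finitely many continuous functions $h_k$, and so it is continuous.

Suppose that $G<6/11$, and let $T$ be the third entry of (11). Then $a+b<48/11$ and $b-a<24/11$.

- If $a\ge1$, then $T\ge2-b/2$ forces $b>32/11$. Hence $a<16/11$, $b>2a$ and $b<37/11$. It follows that $T=\min\{3-b/2,\ 2+b/2-2a\}>6/11$.
- If $a<1$, then $T\ge1+a-b/2$ forces $b>2a$. It follows that $T=\min\{2+a-b/2,\ 1+b/2-a\}>10/11$.

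Both cases are contradictions, so $G\ge6/11$.

Finally, every pair with $0<a\le b$ and $1<b\le5$ occurs at the first descent with $b>1$ for some $\zeta$. Formula (11) gives $6/11$ at $(a,b)=(16/11,32/11)$ and $3/2$ at $(a,b)=(1,3)$. The segment joining these pairs gives all intermediate values. ∎

**Theorem 3.** *Let $A_\kappa=\operatorname{diag}(I,\kappa I)$. Fix $g_0$ whose two blocks have nonzero, unequal norms, and put $\zeta_\kappa=\zeta_0\log u_0/\log\kappa$. As $\kappa\to\infty$,*
$$M(A_\kappa,g_0)\asymp\kappa^{G(\zeta_\kappa)},$$
*with constants depending only on $g_0$. In particular, $M$ is at least of order $\kappa^{6/11}$, and the set of limit points of $\log M/\log\kappa$ is exactly $[6/11,3/2]$.*

*If instead $g_0$ is standard Gaussian, then every open interval $U$ meeting $[6/11,3/2]$ satisfies*
$$\liminf_{\kappa\to\infty}\mathbb P\Big(\frac{\log M}{\log\kappa}\in U\Big)>0.$$

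**Proof:** By (4), the low multiplier lies in $(0,1)$, and the high multiplier is $-(\kappa-1)/(1+\kappa u_j)$. Their ratio gives $u_{j+2}=u_{j+1}/u_j^2$. Hence $e_j=\operatorname{Re}(\zeta_\kappa\omega^j)$ exactly, for $j\ge-1$. Also
$$\frac{\kappa-1}{1+\kappa u_j}=\kappa^{\min\{1,-e_j\}}\,\frac{1-1/\kappa}{1+\kappa^{-|1+e_j|}}.$$
Form $h_k$ from $\zeta_\kappa$. For large $\kappa$ we have $h_0=e_0/2$, and therefore
$$\|g_k^H\|=\|g_0^L\|\,\kappa^{h_k}\prod_{j=-1}^{k-2}\frac{1-1/\kappa}{1+\kappa^{-|1+e_j|}}.$$
The product is at most one, and the norm of the low block never grows. This gives the upper bound on $M$.

By Proposition 5, $h_k$ attains its maximum at an index $k=J+O(1)$. At that index the product has $O(\log\log\kappa)$ factors, each at least $1/4$ when $\kappa\ge2$. All but $O(1)$ of them have $|e_j|\le1/2$ and so equal $1-O(\kappa^{-1/2})$. The product is thus bounded below, which gives the lower bound.

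By Propositions 1 and 5, all limit points lie in $[6/11,3/2]$. For the converse, note that $2\cos(2\arg\omega)=-3/2$ is not an algebraic integer. Hence $\arg\omega$ is an irrational multiple of $\pi$.

Given $\zeta^*\ne0$, choose indices $j\to\infty$ along which the argument of $\zeta_0\omega^j\log u_0$ tends to that of $\zeta^*$. For each such $j$, choose $\kappa$ so that $|\zeta_\kappa\omega^j|=|\zeta^*|$. Then $G(\zeta_\kappa)=G(\zeta_\kappa\omega^j)\to G(\zeta^*)$. So every value in the interval is a limit point.

For the last claim, choose $\zeta^*$ with $G(\zeta^*)\in U$. Choose $\eta\in(0,1)$ so small that $G$ maps the set
$$N=\big\{\zeta:\ |\arg(\zeta/\zeta^*)|<\eta,\ \ \big||\zeta/\zeta^*|-1\big|<\eta\big\}$$
into a compact subset of $U$. By irrationality, there is an integer $K$ such that any $K$ consecutive indices include a $j$ with $|\arg(\zeta_0\omega^j/\zeta^*)|<\eta$. Take such a $j$ in $[J,J+K]$.

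Then $\zeta_\kappa\omega^j\in N$ whenever $\log u_0$ lies in the interval $((1-\eta)\nu^*,(1+\eta)\nu^*)$, where $\nu^*=|\zeta^*|\log\kappa/|\zeta_0\omega^j|$. The number $\nu^*$ stays in a compact subset of $(0,\infty)$. Since $\log u_0$ has a positive continuous density, this event has probability bounded below. Finally, $\log M/\log\kappa-G(\zeta_\kappa)\to0$ almost surely by the first part, which completes the proof. ∎

Since $6/11>1/2$, each initial gradient in Theorem 3 has, for large $\kappa$, a greater overshoot than SD can have from any initial point. By Remark 2, its objective gap rises by a factor at least of order $\kappa^{1/11}$. The last claim of the theorem also shows that Corollary 1 fails in dimension two for Gaussian initial gradients.

## 6 Conclusion

We have determined how far the power of $\kappa$ in the constant of a linear convergence bound for the BB method can be lowered by assuming a generic initial point. In every dimension $n\ge4$ it cannot go below $3/2$, which is also the worst-case power. With two distinct eigenvalues, the overshoot exponent of a generic initial gradient moves through the whole interval $[6/11,3/2]$ as $\kappa$ grows.

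Our lower bounds are asymptotic in $\kappa$, with no explicit threshold, and they do not address the asymptotic convergence rate. The examples of Theorem 1 have a tightly clustered top eigenvalue and rely on exact arithmetic. We do not know whether Corollary 1 holds in dimension three, or whether the exponent $1$ in Theorem 2 is sharp. The typical overshoot for spectra without a large gap also remains open.
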